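\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Bx}{\boldsymbol{x}}
\newcommand{\Bv}{\boldsymbol{v}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{\Large\bfseries A short proof of the width-depth trade-off\\
for memorization by deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Yang gave explicit widths and depths at which ReLU networks can
memorize $N$ points of the unit ball that are $\delta$-separated and carry
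labels from $\{1,\dots,C\}$. We give a short, self-contained proof of their
theorem, with the same constants and for all values of its parameters. Our
network turns each input into an integer and stores only the difference
between this integer and the label. It then subtracts from the integer every
stored number that fits, and what remains is the label. The argument proves a
more general statement: in every dimension, width $2K+4$ and depth $4M$
suffice whenever $K^2M^2\log K\ge 2N\log(6CN^3/\delta)$.
\end{abstract}

\section{Introduction}

A basic measure of the expressive power of a neural network is the amount of
data that it can fit exactly. A network $F$ \emph{memorizes} the samples
$(\Bx_1,y_1),\dots,(\Bx_N,y_N)$ if $F(\Bx_i)=y_i$ for all $i$, and one asks
how small $F$ can be. For arbitrary distinct inputs of fixed dimension,
$\cO(N)$ parameters are enough \citep{Huang2003,Yun2019}, and this order is
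necessary \citep{Sontag1997,Siegel2023}. Deep networks do better when the
inputs lie in the unit ball at mutual distance at least $\delta$ and the
labels take $C$ values. Up to factors logarithmic in $N$, $C$ and
$\delta^{-1}$, \citet{Park2021} needed $N^{2/3}$ parameters, and
\citet{Vardi2022} reached the optimal order $\sqrt N$. Recently,
\citet[Theorem~2.1]{YangYang2026} showed how width $W$ can be exchanged for
depth $L$ in this setting. Their theorem, restated as Theorem~\ref{thm:YY}
below, provides a three-parameter family of architectures. In fixed dimension
it leads to memorizing networks with
\begin{equation}\label{eq:tradeoff}
W^2L^2\log W\lesssim N\bigl(\log(\delta^{-1})+\log C\bigr).
\end{equation}

Their proof extends that of \citet{Vardi2022}. The inputs are projected to a
line and cut into blocks, and each block receives two binary codes, one for its
inputs and one for its labels. The network fetches both codes and unpacks them
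in parallel groups. It tests each stored input against the actual one, masks
the labels by the results, and adds them up. Four lemmas are imported along the
way: a projection lemma and an interval test from \citet{Vardi2022}, and, from
\citet{Yang2025}, a bit-extraction lemma and an efficient representation of
continuous piecewise linear functions. The last of these goes back to
\citet{Daubechies2022}. For use in approximation theory, \citet{Nagler2026} has
since simplified the proofs of versions of the last two tools.

In this paper we prove the theorem without importing any of these lemmas. Three
changes make the proof short.

The first is to \emph{recover the label by subtraction}. Suppose that the
inputs have become integers $x_1<\dots<x_N$ with $x_1>2C$ and gaps larger than
$C$, and put $z_i=x_i-y_i$. Start from $x_i$, go through
$z_N,z_{N-1},\dots,z_1$, and subtract each number that does not exceed the
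current value. The numbers before $z_i$ are too large. Subtracting $z_i$ leaves
$y_i$, and from then on every number is again too large. So one code per block
is enough, and the interval tests, masks and label accumulator disappear.

The second is to use \emph{a single instruction throughout}, namely the product
of an affine function and the indicator of a half-space. On a finite set it
costs two ReLU neurons. The subtraction above, the integer part and the table
of codes are all written directly with this instruction. In particular, we need
no representation theorem for piecewise linear functions.

The third is to \emph{read the stored numbers one at a time}. Unpacking in
parallel is unnecessary: a layer wide enough to read a whole stored number is
already wide enough to tabulate the labels directly. The three auxiliary
parameters of the theorem therefore play no part in our construction. They
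enter only at the end, when we check one inequality.

Several ingredients come from earlier work. We keep the plan of
\citet{Vardi2022}, which is to project, fetch the code of a block, and read its
digits. The random projection follows \citet{Park2021}, who also design their
networks with discontinuous units and simulate these afterwards. Our
instruction is the gated linear unit of \citet{Fiat2019}, and its simulation by
two neurons appears in \citet[Section~3]{Bubeck2020}. Using one layer to select
a group of samples and the next to work inside it is an idea of
\citet{Huang2003} and \citet{Yun2019}, and digit extraction is due to
\citet{Bartlett1998,Bartlett2019}. Our contribution is the subtraction scheme
and the resulting short derivation of the full theorem.

Section~\ref{sec:main} contains the statements and the complete proof.
Section~\ref{sec:opt} compares the result with known lower bounds, and
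Section~\ref{sec:concl} concludes. We write $\bN=\{1,2,\dots\}$ and
$[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural
logarithm, and $\ind{\cdot}$ equals $1$ if the condition holds and $0$
otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant
factors.

\section{Main result}\label{sec:main}

Let $\sigma(t)=\max\{t,0\}$ act on vectors coordinatewise. A ReLU network of
depth $L$ is a map $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$
with affine $A_0,\dots,A_L$. Its width is the largest dimension of its $L$
hidden layers. These are the conventions of \citet{YangYang2026}, and, as in
that paper, the weights are arbitrary real numbers. We write $\NN(W,L)$ for the
networks of width at most $W$ and depth at most $L$. When $W\ge2$, a
real-valued network in this class can be given width exactly $W$ and depth
exactly $L$ by adding idle neurons and layers computing
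$t=\sigma(t)-\sigma(-t)$.

Throughout, $N,d,C\in\bN$ with $N,C\ge2$, and $\delta>0$. We call samples
$(\Bx_1,y_1),\dots,(\Bx_N,y_N)\in\bR^d\times[C]$ \emph{admissible} if
$\|\Bx_i\|\le1$ for all $i$ and $\|\Bx_i-\Bx_j\|\ge\delta$ for all $i\ne j$.
This forces $\delta\le2$.

\begin{theorem}[{\citealp[Theorem~2.1]{YangYang2026}}]\label{thm:YY}
Let $S,T,\gamma\in\bN$ with $\gamma\le S<N$. Put $G=\lceil S/\gamma\rceil$,
$R=10N^2\delta^{-1}\sqrt{\pi d}$, $L=3G(T+3)+1$ and
\[
\begin{aligned}
W=\max\Biggl\{&12\left\lceil\sqrt{\frac{N}{SG(T+3)}}\right\rceil+5,\\
&\sum_{\ell=1}^{\gamma}\Bigl(
2^{\lceil\ell\lceil\log_2(R+1)\rceil/T\rceil+2}
+2^{\lceil\ell\lceil\log_2(C+1)\rceil/T\rceil+2}+4\Bigr)+2\Biggr\}.
\end{aligned}
\]
Then any admissible samples are memorized by a ReLU network of width $W$ and
depth $L$.
\end{theorem}

We deduce this in Section~\ref{sec:deduce} from the following theorem.

\begin{theorem}\label{thm:main}
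Put $B=6CN^3/\delta$. Let $K\ge2$ and $M\ge1$ be integers with
\begin{equation}\label{eq:hyp}
K^2M^2\log K\ge 2N\log B.
\end{equation}
Then any admissible samples are memorized by a network in $\NN(2K+4,4M)$.
\end{theorem}

The trade-off can be read off directly. Take any $K\ge2$ with
$K^2\log K\le2N\log B$, and the least $M$ that satisfies \eqref{eq:hyp}. Then
$W=2K+4$ and $L=4M$ obey
\begin{equation}\label{eq:general}
W^2L^2\log W\lesssim N\log B
\end{equation}
with an absolute constant. For example, $K=2$ gives width $8$ and depth
$\cO(\sqrt{N\log B})$. For fixed $d$ and $\delta\le1$, the packing bound
$N\le(1+2/\delta)^d$ turns \eqref{eq:general} into \eqref{eq:tradeoff}.

\subsection{Constructive proof}\label{sec:construct}

Fix admissible samples and integers $K,M$ as in Theorem~\ref{thm:main}, and set
\[
\tau=\lceil\log_KB\rceil,\qquad P=K^\tau\ge B,\qquad
s=\left\lceil\frac{N}{K^2M}\right\rceil .
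\]

A \emph{gate} is a function $\xi\mapsto h(\xi)\,\ind{a(\xi)\ge0}$, where $h$
and $a$ are real affine functions of a vector $\xi$. With $h=1$ it is an
indicator. With $a=0$ it passes on the value $h(\xi)$, and we say that it
\emph{carries} this value. Let $\cG(L)$ be the class of maps formed by at most
$L$ successive layers, each of at most $K+2$ gates, followed by an affine map.
A gate applied after an affine map is again a gate. Hence depths add under
composition, and affine maps cost nothing. The next proposition lets us work
with gates only.

\begin{proposition}\label{prop:gate}
On any finite set of inputs, a map in $\cG(L)$ agrees with a network in
$\NN(2K+4,L)$.
\end{proposition}

\begin{proof}
Each gate $h\,\ind{a\ge0}$ is evaluated on a finite set $Y$. Adding a small
positive constant to $a$ leaves the gate unchanged on $Y$ and makes $a$ nonzero
there. Now choose $\lambda>0$ with $\lambda|a|\ge|h|$ on $Y$. Then
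\[
h\,\ind{a\ge0}=\sigma(\lambda a+h)-\sigma(\lambda a)\qquad\text{on }Y,
\]
because both arguments of $\sigma$ are nonnegative where $a>0$ and nonpositive
where $a<0$. Replace every gate by these two neurons, and absorb the difference
into the next affine map.
\end{proof}

We build the memorizing map as $F_3\circ F_2\circ F_1$. Here $F_1$ turns the
input into an integer, $F_2$ fetches the code of its block of $s$ samples, and
$F_3$ performs the subtractions.

\medskip\noindent\textbf{Step 1: Construction of $F_1$.}
We project to a line and round down.

\begin{lemma}\label{lem:proj}
There is an affine map $p:\bR^d\to\bR$ with $8C\le p(\Bx_i)<B$ for all $i$ and
$|p(\Bx_i)-p(\Bx_j)|\ge2C$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $\Bv$ be a standard Gaussian vector in $\bR^d$. Each of the events
\[
|\Bv\cdot\Bx_i|\ge N\quad(i\in[N]),\qquad
|\Bv\cdot(\Bx_i-\Bx_j)|<\delta/N^2\quad(i<j)
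\]
has probability at most $N^{-2}$. For the first kind this is Chebyshev's
inequality. For the second, the density of $\Bv\cdot(\Bx_i-\Bx_j)$ is at most
$1/(\sqrt{2\pi}\,\delta)<1/(2\delta)$. There are $N(N+1)/2<N^2$ events, so some
$\Bv$ avoids them all. Take $p(\Bx)=2CN^2\delta^{-1}(\Bv\cdot\Bx+2N)$. The
values $p(\Bx_i)$ are at least $2C$ apart and lie strictly between
$2CN^3/\delta\ge8C$ and $B$.
\end{proof}

\begin{lemma}\label{lem:floor}
Some map in $\cG(\tau)$ sends $(x,u)$ to $(x,u,\lfloor u\rfloor)$ for all
$x\in\bR$ and $u\in[0,P)$.
\end{lemma}

\begin{proof}
Let $q_e=K^e\lfloor u/K^e\rfloor$, so that $q_\tau=0$ and
$q_0=\lfloor u\rfloor$. Since $0\le u-q_{e+1}<K^{e+1}$,
\[
q_e=q_{e+1}+K^e\sum_{k=1}^{K-1}\ind{u\ge q_{e+1}+kK^e},
\qquad e=\tau-1,\dots,0.
\]
Each of these steps is one layer, with $K-1$ indicators and three gates
carrying $x$, $u$ and $q_{e+1}$.
\end{proof}

Number the samples so that $p(\Bx_1)<\dots<p(\Bx_N)$. The two lemmas give
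$F_1\in\cG(\tau)$ with $F_1(\Bx_i)=x_i:=\lfloor p(\Bx_i)\rfloor$. These
integers lie in $[8C,P)$ and are at least $2C$ apart. Since $1\le y_i\le C$,
the integers $z_i:=x_i-y_i$ interlace with them:
\begin{equation}\label{eq:interlace}
C<z_1<x_1<z_2<x_2<\dots<z_N<x_N<P.
\end{equation}

\medskip\noindent\textbf{Step 2: Construction of $F_2$.}
Two layers of gates can hold $K^2$ entries of a table.

\begin{lemma}\label{lem:table}
Let $n\le K^2M$, let $t_1<\dots<t_n<t_{n+1}=\infty$, and let
$u_1,\dots,u_n\in\bR$. Some map in $\cG(2M)$ sends $x$ to $(x,u_j)$ whenever
$t_j\le x<t_{j+1}$.
\end{lemma}

\begin{proof}
We have to compute $\sum_{j=1}^nh_j\ind{x\ge t_j}$, where $h_j=u_j-u_{j-1}$ and
$u_0=0$. After appending terms with $h_j=0$, we may assume $n=K^2M$. Two gates
in each layer carry $x$ and a partial sum, so it is enough to add $K^2$
consecutive terms to that sum in two layers.

Write these terms in order, row by row, in a $K\times K$ array, with heights
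$h_{a,b}$ and thresholds $t_{a,b}$. Let $r$ be the last row with
$t_{r,1}\le x$, or $r=1$ if there is none. All indicators in earlier rows equal
$1$ and all those in later rows equal $0$. The $K^2$ terms therefore add up to
\begin{equation}\label{eq:row}
H_r+\sum_{b=1}^Kh_{r,b}\,\ind{x\ge t_{r,b}},
\qquad\text{where } H_r=\sum_{a<r}\sum_{b=1}^Kh_{a,b}.
\end{equation}
The first layer computes $\ind{x\ge t_{a,1}}=\ind{r\ge a}$ for $a=2,\dots,K$.
Every function $\varphi$ of $r$ is affine in these outputs, because
\[
\varphi(r)=\varphi(1)+\sum_{a=2}^K\bigl(\varphi(a)-\varphi(a-1)\bigr)\ind{r\ge a}.
\]
This applies to $H_r$, $h_{r,b}$ and $t_{r,b}$. So each of the $K$ products in
\eqref{eq:row} is a single gate of the second layer, and $H_r$ can be added to
the carried sum.
\end{proof}

Put $z_i=0$ for $i>N$. For $j=1,\dots,\lceil N/s\rceil$, the $j$-th block
consists of the indices $(j-1)s<i\le js$, and its code is
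\begin{equation}\label{eq:code}
u_j=\sum_{k=0}^{s-1}z_{js-k}\,P^{-k}\in[0,P).
\end{equation}
By \eqref{eq:interlace}, this is an expansion in base $P$. There are at most
$K^2M$ blocks, so Lemma~\ref{lem:table} with $t_j=x_{(j-1)s+1}$ gives
$F_2\in\cG(2M)$ with $F_2(x_i)=(x_i,u_{\lceil i/s\rceil})$ for all $i\in[N]$.

\medskip\noindent\textbf{Step 3: Construction of $F_3$.}
We now read the digits of the code and subtract those that fit.

\begin{lemma}\label{lem:subtract}
There is $F_3\in\cG(s(\tau+1))$ with $F_3(x_i,u_{\lceil i/s\rceil})=y_i$ for
all $i\in[N]$.
\end{lemma}

\begin{proof}
Consider the map of $\bR\times[0,P)$ into itself given by
\[
\Phi(x,u)=\bigl(x-q\,\ind{x\ge q},\ P(u-q)\bigr),\qquad q=\lfloor u\rfloor .
\]
It is computed by Lemma~\ref{lem:floor} and one more layer of three gates. Let
$F_3$ apply $\Phi$ exactly $s$ times and return the first coordinate.

Start from $(x_i,u_j)$ with $j=\lceil i/s\rceil$. By \eqref{eq:code}, the
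successive values of $q$ are $z_{js},z_{js-1},\dots,z_{(j-1)s+1}$, and $z_i$ is
among them. We follow the first coordinate using \eqref{eq:interlace}. For
$m>i$, the number $z_m$ is zero or exceeds $x_i$, so the value stays $x_i$.
Then $z_i$ is subtracted, which leaves $y_i$. For $m<i$ we have $z_m>C\ge y_i$,
so the value stays $y_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Proposition~\ref{prop:gate}, it is enough to memorize the samples by a map
in $\cG(4M)$. If $N\le K^2M$, apply $p$ and then Lemma~\ref{lem:table} with
thresholds $p(\Bx_i)$ and values $y_i$.

Suppose that $N>K^2M$. The map $F_3\circ F_2\circ F_1$ memorizes the samples,
and its depth is at most $\tau+2M+s(\tau+1)\le2M+(s+1)(\tau+1)$. We have
$N/(K^2M)>1$, and $\log_KB>6$ because $B>N^3>K^6$. Hence, by \eqref{eq:hyp},
\[
(s+1)(\tau+1)\le\Bigl(\frac{N}{K^2M}+2\Bigr)(\log_KB+2)
\le\frac{3N}{K^2M}\cdot\frac{4\log B}{3\log K}\le2M.\qedhere
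\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:YY}}\label{sec:deduce}

\begin{proof}
Take $K=\lfloor W/2\rfloor-2$ and $M=\lfloor L/4\rfloor$. Then $K\ge2$,
$M\ge1$, $2K+4\le W$ and $4M\le L$, so we only have to verify \eqref{eq:hyp}.

Write $D=G(T+3)$, and note that $D\ge4$ and $D\ge ST/\gamma$. The first entry
of the maximum defining $W$ gives $K\ge6\sqrt{N/(SD)}$. From $L=3D+1$ we get
$M\ge(3D-2)/4\ge D/2$. Therefore
\[
K^2M^2\ge\frac{9ND}{S}\ge\frac{9NT}{\gamma}.
\]
Next, let $Q=\max\{R,C\}$. The term $\ell=\gamma$ of the second entry gives
$W\ge4Q^{\gamma/T}+6$, so $K\ge Q^{\gamma/T}$. Since $\delta\le2$, we have
$R^2\ge100N^4/\delta^2\ge6N^3/\delta$, and thus $B\le R^2C\le Q^3$. Therefore
\[
\log K\ge\frac{\gamma}{3T}\log B.
\]
Multiplying the two displays gives $K^2M^2\log K\ge3N\log B$.
\end{proof}

\section{Optimality}\label{sec:opt}

For comparison we quote the lower bounds of
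\citet[Theorem~3.2]{YangYang2026}, a separate result that we neither use above
nor reprove. Let $N\ge3$ and $W\ge2$, and suppose that $[-1,1]$ contains $N$
points at mutual distance at least $\delta$. If networks of width $W$ and depth
$L$ memorize all admissible samples, then
\[
W^2L^2\gtrsim\max\Bigl\{\frac{N\log C}{\log N+\log C},\
\min\{N,\log^2(\delta^{-1})\}\Bigr\}
\]
and
\[
W^2L\gtrsim\min\bigl\{N,\ \log(\delta^{-1})+\sqrt{N\log C}\bigr\}.
\]

Suppose that $\log(\delta^{-1})\asymp\log N$ and $\log C\lesssim\log N$. For
fixed $\varepsilon>0$ and any integer $K$ with
$N^{\varepsilon}\le K\le\sqrt N$, the estimate \eqref{eq:general} gives
$W^2L^2\lesssim N$. This is within a factor $\cO(\log N/\log C)$ of the first
lower bound, and matches it when $\log C\asymp\log N$. If instead
$\max\{\log(\delta^{-1}),\log C\}\gtrsim N$, the second lower bound reads
$W^2L\gtrsim N$. It is attained by the direct table in the proof of
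Theorem~\ref{thm:main}, with $N\le K^2M\lesssim N$. Thus the simpler
construction supports the same optimality conclusions in these regimes as the
original one.

\section{Conclusion}\label{sec:concl}

We have proved the width-depth trade-off of \citet{YangYang2026} using a
projection, a table, the integer part and a conditional subtraction. The proof
covers every width and depth allowed by the single inequality \eqref{eq:hyp},
which does not involve the input dimension. Like the original construction, it
uses weights of high precision, and it spends about $\log_2B$ bits on each
sample even when the labels are binary. It therefore does not close the
logarithmic gap between the upper and lower bounds for small $C$.

\end{document}
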